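\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\barT}{\bar{T}}
\newcommand{\barD}{\bar{\Delta}}
\newcommand{\hatw}{\hat{w}}

\title{Best Arm Identification for Cascading Bandits by Counting Clicks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the upper bound of Zhong, Cheung and Tan on the time complexity of \textsc{CascadeBAI}. The original proof divides the run into phases and establishes, in each phase, a concentration inequality for the random amount of feedback. We count clicks instead. Every step either ends in a click or reveals the whole list, so the running time is at most a deterministic quantity plus one sum of independent Bernoulli variables. The resulting bound implies the original one with explicit constants and can be smaller by a factor of order $K$, the length of the list. The only result we quote is Hoeffding's maximal inequality.
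\end{abstract}

\section{Introduction}

A recommender system that shows a ranked list learns only about the part of the list that the user reads. In the \emph{cascading bandits} model \citep{craswell,kveton}, she reads from the top and leaves at her first click, so a list of $K$ items yields anywhere from $1$ to $K$ observations. \citet{zhong} asked how many lists are needed to find $K$ nearly best items out of $L$ with probability $1-\delta$. Their main result, Theorem~4.1 of their paper, bounds the time complexity of an elimination algorithm called \textsc{CascadeBAI}.

Most of their proof converts a number of observations into a number of steps. They compare the expected feedback under different orderings, bound its second moment, show that it is ``left-sided sub-Gaussian'', and apply a martingale inequality in each of up to $K-1$ phases. They then divide the failure probability among the phases with Lagrange multipliers.

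\medskip\noindent\textbf{Main Contributions.}
First, we replace this conversion by a counting argument (Lemma~\ref{lem:count}) that never considers the distribution of the feedback at a step. Second, the argument gives a sharper bound (Theorem~\ref{thm:new}), in which each observation of an item is charged according to that item's own click probability. Third, we prove correctness and bound the number of observations directly. The original analysis reduces the latter task to the case where no item has been identified yet. With a positive tolerance, however, a suboptimal item may be accepted, and this changes the gaps of the remaining problem. Lemma~\ref{lem:obs} covers that case.

The original statement contains two expressions for one of its terms, and they are not equal. Remark~\ref{rem:two} explains which one is valid and how to repair the other.

\medskip\noindent\textbf{Literature review.}
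We first review the analysis of elimination algorithms \citep{evendar}. \textsc{CascadeBAI} is modelled on \textsc{BatchRacing} of \citet{jun}, for which every pulled item is observed. From that work and from \citet{zhong} we take the balance of the observation counts and the comparison of empirical with true order statistics. Our confidence event is a finite law of the iterated logarithm as in \citet{jamieson} and \citet{jun}, proved by the usual peeling argument. Drawing each item's responses in advance is a standard device \citep[Section~4.6]{lattimore}.

Next we turn to cascading feedback. The left-sided sub-Gaussian estimate is essentially the inequality of \citet{maurer} for nonnegative variables. Quoting it would shorten one step of the original proof but leave the moment bounds and the phases in place. To compare our bound with the original one we use the familiar fact that a list receives at most one click in expectation \citep[e.g.,][]{zoghi}, and a summation by parts that also appears in \citet{zhong}. Recently, \citet{balagopalan} converted the guarantee for \textsc{CascadeBAI} into a fixed-budget guarantee. We know of no earlier proof of the upper bound other than the original one.

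\section{Problem Setup}

Write $[n]=\{1,\dots,n\}$. Fix integers $1\le K<L$, a risk $\delta\in(0,1)$ and a tolerance $\epsilon\ge0$. Item $i\in[L]$ has an unknown click probability, or \emph{weight}, $w(i)\in[0,1]$. For the analysis the items are labelled so that
\[
w(1)\ge\dots\ge w(K)>w(K+1)\ge\dots\ge w(L).
\]
An \emph{arm} is an ordered list of $K$ distinct items. When an arm is pulled, its items are observed in order, up to and including the first one that is clicked. If there is no click, all are observed. Each observation of $i$ produces a click with probability $w(i)$, independently of everything before it. We may therefore draw independent variables $Y_i(n)\sim\mathrm{Bern}(w(i))$ in advance, for $i\in[L]$ and $n\ge1$, and let $Y_i(n)$ be the outcome of the $n$-th observation of $i$.

Item $i$ is \emph{$\epsilon$-optimal} if $w(i)\ge w(K)-\epsilon$, and $K'\ge K$ denotes the number of such items. An arm is $\epsilon$-optimal if all its items are. The \emph{time complexity} $\calT$ of an algorithm is the number of pulls it makes before it outputs an arm.

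\section{Algorithm}

We recall \textsc{CascadeBAI}. Its confidence radius after $n\ge1$ observations is
\[
C(n)=4\sqrt{\frac{\log(\log_2(2n)/\rho)}{n}},\qquad
\rho=\sqrt{\frac{\delta}{12L}}<\frac1{\sqrt{24}},
\]
and $C(0)=\infty$. The sets of \emph{surviving}, \emph{accepted} and \emph{rejected} items before step $t$ are $D_t$, $A_t$ and $R_t$, with $D_1=[L]$ and $A_1=R_1=\emptyset$. Put $k_t=K-|A_t|$. As long as $D_t\ne\emptyset$, $|A_t|<K$ and $|R_t|<L-K$, step $t$ is carried out as follows.
\begin{enumerate}
\item List the $\min\{K,|D_t|\}$ least observed items of $D_t$, the least observed first. Fill any remaining places from $A_t\cup R_t$ and pull this arm.
\item For $i\in D_t$, let $T_t(i)$ be the number of observations of $i$ so far and $\hatw_t(i)$ their mean (zero if there are none). Let $j'$ and $j^*$ be the items of $D_t$ with the $k_t$-th and $(k_t+1)$-th largest $\hatw_t$.
\item Apply two tests to each $i\in D_t$:
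\begin{align}
\text{accept $i$ if}\quad \hatw_t(i)-\hatw_t(j^*)+\epsilon&>C(T_t(i))+C(T_t(j^*)),\label{eq:acc}\\
\text{reject $i$ if}\quad \hatw_t(j')-\hatw_t(i)-\epsilon&>C(T_t(i))+C(T_t(j')).\label{eq:rej}
\end{align}
The items that fail both tests form $D_{t+1}$.
\end{enumerate}
The output consists of the first $K$ accepted items. If fewer than $K$ were accepted, it is completed with the surviving items, as in the analysis of \citet{zhong}. All ties may be broken arbitrarily, including those between items accepted at the same step.

\section{Main results}

We use the notation of \citet{zhong}. The gaps are
\[
\Delta_i=\begin{cases}w(i)-w(K+1),& i\le K,\\ w(K)-w(i),& i>K,\end{cases}
\qquad
\barD_i=\begin{cases}w(i)-w(K+1)+\epsilon,& i\le K',\\ w(K)-w(i)-\epsilon,& i>K',\end{cases}
\]
and the corresponding sample sizes are
\[
\barT_i=1+\left\lfloor\frac{216}{\barD_i^2}\log\left(\frac2\rho\log_2\frac{648}{\rho\barD_i^2}\right)\right\rfloor .
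\]
The theorem presupposes that this formula defines positive integers, which is automatic for $\epsilon\le1$. Let $s_1\le\dots\le s_L$ be the numbers $\barT_i$ in increasing order, and let $s_0=0$. Thus $s_j$ is the $\barT_{\sigma(j)}$ of the original paper. For $k\in[K]$ put
\[
q_i=\prod_{j<i}(1-w(j)),\qquad \mu_k=\sum_{i=1}^kq_i,\qquad v_k=\min\{k,\sqrt2/w(L)\},
\]
so that $\mu_k$ is the expected number of observations in the list $(1,\dots,k)$. Finally, let
\begin{gather*}
K_1=\max\{K'-K,\ \min\{\lfloor1/w(1)\rfloor,K-1\}\},\qquad K_2=\max\{K'-K,1\},\\
M_k=\frac{K+1-k}{\mu_{K+1-k}}-\frac{K-k}{\mu_{K-k}},\qquad V=\sum_{k=K_2+1}^{K}\frac{v_k^2}{\mu_k^2}.
\end{gather*}

\begin{theorem}[Zhong, Cheung and Tan, with explicit constants]\label{thm:main}
Suppose that $K'<2K-1$, and set
\begin{gather*}
N_1=V\log\frac V\delta,\qquad N_2=\frac1{\mu_K}\sum_{j=1}^{L-K}s_j,\\
N_3=\sum_{k=1}^{K-K_1-1}M_k\,s_{L-K+k}+\Big(\frac{K_1+1}{\mu_{K_1+1}}-2\Big)s_{L-K_1}+2s_{L-K_2}.
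\end{gather*}
With probability at least $1-\delta$, the output of \textsc{CascadeBAI} is $\epsilon$-optimal and
\[
\calT\le N_1+28N_2+28N_3 .
\]
If $\epsilon\le1$, the term $N_1$ may be omitted.
\end{theorem}

\begin{remark}\label{rem:two}
Our $N_3$ is expression (4.2) of \citet{zhong}, which is the one derived in their proof and used in their comparison with semi-bandits. They equate it with a second expression, their (4.1), from which the term $Ks_{L-K+1}/\mu_K$ is missing. Appendix~\ref{app:two} shows that the theorem is false for the second expression as printed, and that our proof establishes it once the term is restored.
\end{remark}

We deduce Theorem~\ref{thm:main} from the following bound, which needs no assumption on $K'$.

\begin{theorem}\label{thm:new}
Let $\tau_i=\min\{\barT_i,\barT_K\}$ and
\[
H=\barT_K+\sum_{i=1}^L\Big(\frac1K+2w(i)\Big)\tau_i .
\]
With probability at least $1-\delta$, the output of \textsc{CascadeBAI} is $\epsilon$-optimal and $\calT\le6H+\log(2/\delta)$.
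\end{theorem}

\noindent\textbf{Interpretation of the bound.}
Item $i$ needs $O(\tau_i)$ observations. Each of them occupies one of the $K$ places in a list and ends the step with probability $w(i)$, so it costs about $1/K+w(i)$ steps. The term $\barT_K$ pays for the lists that cannot be filled with surviving items.

This can be much less than $N_2$. Take $\epsilon=0$, $L=2K\ge4$, $w(1)=1$, $w(2)=\dots=w(K)=1/K$, and all other weights equal to $1/(2K)$. Then $\mu_K=1$ and $N_2\ge(K-1)\barT_K$, whereas $H\le8\barT_K$.

\section{Proof outline}

This section states five lemmas and derives both theorems from them. The lemmas are proved in full in Appendix~\ref{app:proofs}.

\subsection{Analysis of partial feedback}

The first lemma is our whole treatment of the random amount of feedback.

\begin{lemma}\label{lem:count}
Fix positive integers $n_1,\dots,n_L$ and let $Z=\sum_{i}\sum_{n\le n_i}Y_i(n)$. On every run in which each item $i$ is observed at most $n_i$ times while it survives,
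\[
\calT\le Z+\frac1K\sum_in_i+\max_in_i .
\]
Moreover, $Z\le2\sum_iw(i)n_i+\log(2/\delta)$ with probability at least $1-\delta/2$.
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:new}}

\textbf{Concentration.}
The radius $C(n)$ is wider than necessary, and we use the room that this leaves. Let
\[
\calE=\bigg\{\Big|\frac1n\sum_{m=1}^nY_i(m)-w(i)\Big|\le0.3\,C(n)\ \text{ for all } i\in[L],\ n\ge1\bigg\}.
\]

\begin{lemma}\label{lem:conc}
$\bbP(\calE)\ge1-\delta/2$.
\end{lemma}

\noindent\textbf{Sufficient observations.}
Let $a_t$ and $b_t$ be the $k_t$-th and $(k_t+1)$-th largest true weights in $D_t$. Define the \emph{margins} of the tests \eqref{eq:acc} and \eqref{eq:rej} for item $i$ to be
\[
w(i)-b_t+\epsilon\qquad\text{and}\qquad a_t-w(i)-\epsilon,
\]
respectively. Put $\ell_0=0$, $\ell_t=\min_{i\in D_t}T_t(i)$ and $r_t=1.3\,C(\ell_t)\in(0,\infty]$.

\begin{lemma}\label{lem:margin}
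The sequence $r_t$ is nonincreasing. On $\calE$, at every step $t$:
\begin{enumerate}
\item[(a)] a test that fails has margin at most $2r_t$;
\item[(b)] if $\epsilon\le1$, a test that succeeds has margin greater than $r_{t-1}$.
\end{enumerate}
\end{lemma}

These two implications yield both correctness and the number of observations.

\begin{lemma}\label{lem:obs}
On $\calE$, any output of the algorithm is an $\epsilon$-optimal arm, and each item $i$ is observed at most $6\tau_i$ times while it survives.
\end{lemma}

\noindent\textbf{Time complexity.}
Apply Lemma~\ref{lem:count} with $n_i=6\tau_i\le6\barT_K$. With probability at least $1-\delta$, both $\calE$ and the bound on $Z$ hold. By Lemma~\ref{lem:obs}, the algorithm then stops within $6H+\log(2/\delta)$ steps with an $\epsilon$-optimal arm. This proves Theorem~\ref{thm:new}. Theorem~\ref{thm:main} follows at once from the next lemma, which is deterministic.

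\begin{lemma}\label{lem:compare}
If $K'<2K-1$, then $H\le4(N_2+N_3)$ and $\log(2/\delta)\le N_1+H$. If also $\epsilon\le1$, then $\log(2/\delta)\le H$.
\end{lemma}

\section{Summary and Future work}

The time complexity of \textsc{CascadeBAI} is controlled by the number of observations of each item and the number of clicks among them. Lemma~\ref{lem:count} does not depend on the tests. It holds for any elimination algorithm that begins each list with $\min\{K,|D_t|\}$ surviving items. A natural next step is to combine it with confidence radii that adapt to the variance, which should reduce the sample sizes when the weights are small.

\appendix

\section{A useful theorem}

\begin{theorem}[{\citealp[Theorem~1 and Section~2]{hoeffding}}]\label{thm:hoeffding}
If $X_1,X_2,\dots$ are independent and take values in $[0,1]$, then for all $N\ge1$ and $x>0$,
\[
\bbP\bigg(\max_{n\le N}\Big|\sum_{m=1}^n(X_m-\bbE X_m)\Big|\ge x\bigg)\le2e^{-2x^2/N}.
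\]
\end{theorem}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}

Suppose that step $t$ takes place, and pick $i_0\in D_t$. Each step $u\le t$ is of one of three kinds.
\begin{itemize}
\item A surviving item is clicked. There are at most $Z$ such steps.
\item No surviving item is clicked and $|D_u|\ge K$. Then $K$ surviving items are observed, so there are at most $\sum_in_i/K$ such steps.
\item No surviving item is clicked and $|D_u|<K$. Then every surviving item is observed, including $i_0$, so there are at most $n_{i_0}$ such steps.
\end{itemize}
Adding the three counts bounds $t$, and hence $\calT$. The second claim follows from Markov's inequality, since
\[
\bbE e^Z=\prod_i\big(1+(e-1)w(i)\big)^{n_i}\le\exp\Big(2\sum_iw(i)n_i\Big).\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix an item $i$ and an integer $j\ge2$, and put $h=2^{j/2-1}$. For $h\le n<\sqrt2\,h$ we have $\log_2(2n)\ge j/2$, so
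\[
0.3\,nC(n)\ge1.2\sqrt{h\log(j/(2\rho))}.
\]
Apply Theorem~\ref{thm:hoeffding} with $N=\sqrt2\,h$. Since $2(1.2)^2/\sqrt2>2$, the probability that item $i$ violates $\calE$ at some $n$ in this range is at most $2(2\rho/j)^2$. The ranges cover all $n\ge1$, and the sum over $i$ and $j$ is $8L\rho^2(\pi^2/6-1)<6L\rho^2=\delta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}

For $n\ge1$, the function $g(n)=\log(\log_2(2n)/\rho)$ satisfies $g(n)>\frac12\log24>1.58$ and $0<ng'(n)=1/\log(2n)<1.45$. Hence $C(n)$ decreases, while $nC(n)^2=16g(n)$ increases and exceeds $25$. As $\ell_t$ is nondecreasing, $r_t$ is nonincreasing.

A surviving item is observed at a step only if all less observed surviving items are. By induction, the counts of surviving items differ by at most one. Therefore $\ell_t\le T_t(i)\le\ell_{t-1}+2$ for $i\in D_t$, and the right side of either test lies between $2C(\ell_{t-1}+2)$ and $2C(\ell_t)$.

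On $\calE$, each empirical mean in $D_t$ is within $0.3\,C(\ell_t)$ of the true weight. The same then holds for the order statistics, so $\hatw_t(j')$ and $\hatw_t(j^*)$ are within $0.3\,C(\ell_t)$ of $a_t$ and $b_t$. Thus the left side of either test is within $0.6\,C(\ell_t)$ of its margin.

(a) A failed test has margin at most $2C(\ell_t)+0.6\,C(\ell_t)=2r_t$.

(b) Write $\ell=\ell_{t-1}$. The left side is at most $1+\epsilon\le2$, so success forces $C(\ell+2)<1$ and hence $\ell\ge24$. Then $C(\ell+2)\ge\sqrt{\ell/(\ell+2)}\,C(\ell)\ge0.95\,C(\ell)$, and the margin exceeds $1.9\,C(\ell)-0.6\,C(\ell)=r_{t-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:obs}}

We work on $\calE$, and (a) and (b) refer to Lemma~\ref{lem:margin}. Assume $\epsilon\le1$ until the last paragraph.

\medskip\noindent\textbf{Preliminary.}
If $|A_{t+1}|<K$, one of the $k_t$ heaviest items of $D_t$ was not accepted at step $t$. So (a) gives
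\begin{equation}\label{eq:go}
\epsilon\le a_t-b_t+\epsilon\le2r_t\qquad\text{whenever }|A_{t+1}|<K.
\end{equation}
Each acceptance lowers $k_t$ by one. Hence, if no item of weight at least $x$ is rejected at step $t$, then
\begin{equation}\label{eq:mono}
|\{i\in D_{t+1}:w(i)\ge x\}|-k_{t+1}\ \ge\ |\{i\in D_t:w(i)\ge x\}|-k_t .
\end{equation}
By (b), an item rejected at step $t$ has weight below $a_t-\epsilon$. So \eqref{eq:mono} applies with $x=a_t$, and shows that $a_t$ is nondecreasing. In particular $a_t\ge w(K)$, so every surviving item $i>K$ has $w(i)\le b_t$. Its acceptance margin is at most $\epsilon$, and (b) gives
\begin{equation}\label{eq:late}
r_{t-1}<\epsilon\qquad\text{whenever an item $i>K$ is accepted at step $t$.}
\end{equation}

\noindent\textbf{Correctness.}
Suppose that $i>K$ is accepted at step $t$. Then $r_{t-1}<\epsilon$, so $t\ge2$, and \eqref{eq:go} for step $t-1$ gives $a_{t-1}-b_{t-1}<r_{t-1}<\epsilon$. Thus no item of weight at least $b_{t-1}$ was rejected at step $t-1$, and \eqref{eq:mono} gives $b_t\ge b_{t-1}$. By (b),
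\[
w(i)>b_{t-1}+r_{t-1}-\epsilon>a_{t-1}-\epsilon\ge w(K)-\epsilon .
\]
So all accepted items are $\epsilon$-optimal.

Suppose next that the algorithm stops after step $t$ with $k_{t+1}\ge1$. By \eqref{eq:mono}, $D_{t+1}$ contains at least $k_{t+1}$ items of $[K]$, so the reason for stopping is $|R_{t+1}|\ge L-K$. No item was both accepted and rejected, because its two margins at a step $u\le t$ add up to $a_u-b_u\le2r_{u-1}$, by \eqref{eq:go}. Hence $|D_{t+1}|\le k_{t+1}$, and the output is completed by exactly $k_{t+1}$ items of $[K]$.

\medskip\noindent\textbf{Number of observations.}
Suppose that step $t+1\ge2$ takes place and that $i\in D_{t+1}$. We claim that
\begin{equation}\label{eq:gap}
\Delta_i+\epsilon\le6r_t .
\end{equation}
By \eqref{eq:go}, $\epsilon\le2r_t$. If $i>K$, then $\Delta_i-\epsilon\le a_t-w(i)-\epsilon\le2r_t$ by (a), and \eqref{eq:gap} follows. If $i\le K$, let $u\le t$ be the last step with $A_u\subseteq[K]$. Then $D_u$ has at most $k_u$ items of $[K]$, so $b_u\le w(K+1)$, and (a) gives $\Delta_i+\epsilon\le2r_u$. Either $u=t$, or an item outside $[K]$ was accepted at step $u$ and $r_u\le r_{u-1}<\epsilon\le2r_t$ by \eqref{eq:late}. In both cases \eqref{eq:gap} holds.

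It remains to solve \eqref{eq:gap} for $n=\ell_t$. Let $j\in\{i,K\}$ and $x=\barD_j$. From the definitions and $\Delta_K\le\Delta_i$, we have $x\le\Delta_i+\epsilon\le7.8\,C(n)$. If $n\ge1$, then using $\log_2(2n)\le n$ and $\log y\le\sqrt y$,
\[
n\le\frac{1000}{x^2}\log\frac{\log_2(2n)}{\rho}\le\frac{1000}{x^2}\sqrt{\frac n\rho}.
\]
Since $\rho<1/\sqrt{24}$, this yields $2n\le2\cdot10^6/(\rho x^4)\le\big(648/(\rho x^2)\big)^2$. Substituting this into the first inequality gives
\[
n\le\frac{1000}{x^2}\log\Big(\frac2\rho\log_2\frac{648}{\rho x^2}\Big)<5\barT_j .
\]
So $\ell_t<5\tau_i$, which is also true if $\ell_t=0$. Therefore $T_{t+1}(i)\le\ell_t+2\le6\tau_i$. At the first step, $T_1(i)\le1\le6\tau_i$.

Finally, let $\epsilon>1$. Then nothing is rejected and every arm is $\epsilon$-optimal. Inequality \eqref{eq:go} used only (a), so $\Delta_i+\epsilon\le2\epsilon\le4r_t$. Thus \eqref{eq:gap} holds, and the bound $6\tau_i$ follows as above. \qed

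\subsection{Proof of Lemma~\ref{lem:compare}}

Both $w(i)$ and $q_i$ are nonincreasing, so $\sum_{i,j\le k}(w(i)-w(j))(q_i-q_j)\ge0$. Expanding gives Chebyshev's sum inequality:
\begin{equation}\label{eq:cheb}
\frac{\mu_k}{k}\sum_{i\le k}w(i)\le\sum_{i\le k}w(i)q_i=1-q_{k+1}\le1 .
\end{equation}
Let $f(m)=m/\mu_{\min\{m,K\}}$. The average weight of any $m$ items is at most that of the $\min\{m,K\}$ heaviest items, so their total weight is at most $f(m)$ by \eqref{eq:cheb}. Also $1\le f(m)$ and $m/K\le f(m)$, because $\mu_k\le k$. With $B_n=\{i:\barT_i\ge n\}$, it follows that
\[
H=\sum_{n=1}^{\barT_K}\Big(1+\frac{|B_n|}K+2\sum_{i\in B_n}w(i)\Big)\le4\sum_{n=1}^{\barT_K}f(|B_n|).
\]
The $K_2+1$ items $i=K,\dots,K+K_2$ all have $\barD_i\le\barD_K$, so $\barT_K\le s_{L-K_2}$. Since $|B_n|=L-j+1$ for $s_{j-1}<n\le s_j$,
\begin{equation}\label{eq:layers}
\frac H4\le\sum_{j=1}^{L-K_2}f(L-j+1)(s_j-s_{j-1}).
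\end{equation}

The assumption $K'<2K-1$ gives $1\le K_2\le K_1\le K-1$. Summed by parts, the terms of \eqref{eq:layers} with $j\le L-K_1$ equal
\[
N_2+\sum_{k=1}^{K-K_1-1}M_k\,s_{L-K+k}+\frac{K_1+1}{\mu_{K_1+1}}\,s_{L-K_1}.
\]
In the other terms $m=L-j+1$ satisfies $K_2<m\le K_1$, which forces $m\le1/w(1)$. Then $q_i\ge1-(i-1)/m$, so $\mu_m\ge m/2$ and $f(m)\le2$. These terms add up to at most $2(s_{L-K_2}-s_{L-K_1})$. Altogether, $H\le4(N_2+N_3)$.

By \eqref{eq:cheb}, $\mu_kw(L)\le1$, so $\mu_k\le v_k$ and $V\ge1$. Hence $\log(2/\delta)\le N_1+1\le N_1+H$. If $\epsilon\le1$, then $\barD_K\le2$, and $H\ge\barT_K\ge54\log(2/\rho)\ge\log(2/\delta)$. \qed

\section{The two expressions for $N_3$}\label{app:two}

This appendix justifies Remark~\ref{rem:two} and is not used in the proofs above. Expression (4.1) of \citet{zhong} is
\[
\tilde N_3=\sum_{k=2}^{2K-K'}\frac{K-k+1}{\mu_{K-k+1}}\,(s_{L-K+k}-s_{L-K+k-1}).
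\]
In \eqref{eq:layers}, the terms with $j\le L-K+1$ add up to $N_2+Ks_{L-K+1}/\mu_K$. The others add up to at most $\tilde N_3$, since $K-K_2\le2K-K'$. So Theorem~\ref{thm:main} also holds, with the same constants, when $N_3$ is replaced by $\tilde N_3+Ks_{L-K+1}/\mu_K$.

With $\tilde N_3$ alone it fails for every choice of constants. Take $L=3$, $K=2$, $\epsilon=0$, $\delta=1/4$ and weights $(\frac34,\frac14+\gamma,\frac14)$, where $0<\gamma<\frac12$. Then $s_2=s_3$, so $\tilde N_3=0$, while $N_1$ and $N_2$ do not depend on $\gamma$. The claimed bound would be a number $B$ independent of $\gamma$. The event that the algorithm outputs $\{1,2\}$ within $B$ steps would have probability at least $3/4$, and at most $1/4$ after the weights of items $2$ and $3$ are exchanged. This probability is a polynomial in the weights, so letting $\gamma\to0$ gives a contradiction.

\end{document}
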